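# Gaussian fluctuations of exact minimal k-point random graphs in the plane

Claude

*Autonomous unpublished manuscript*

*Abstract—* **Let $L_{n,k}$ be the least weight, with edge exponent $\gamma$, of a graph through $k$ of $n$ i.i.d. points with density $f$ on $[0,1]^d$, where $k/n\to\alpha\in(0,1)$. Hero and Michel found the a.s. limit of a greedy approximation to $L_{n,k}$. We study the optimum itself. Our main result is a central limit theorem, with convergent and strictly positive normalized variance, for $d=2$ and $f$ bounded away from zero and infinity. It covers the $k$-point minimal spanning tree ($k$-MST) with $0<\gamma\le1$, and the $k$-point tour ($k$-TSP) and Steiner tree ($k$-ST) with $\gamma=1$. For these planar graphs the first order limit is strictly convex and continuously differentiable in $\alpha$, and the chosen vertices have a deterministic limiting density. For every $d\ge2$ and every density, we also show that the limits of the $k$-MST ($0<\gamma<d$) and the $k$-TSP ($\gamma=1$) lie strictly below the greedy limit. Hence these graphs are not tightly coverable.**

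## I. Introduction

Let $\mathcal X_n=\{x_1,\dots,x_n\}$ be an i.i.d. sample with density $f$ on $[0,1]^d$, $d\ge2$. Give each edge $e$ the weight $|e|^\gamma$, where $0<\gamma<d$, and put $\nu=1-\gamma/d$. Write $L(S)$ for the least weight of a graph of a prescribed kind on a finite set $S$. The minimal $k$-point graph has weight
$$L_{n,k}=\min\{L(S):S\subset\mathcal X_n,\ |S|=k\},$$
and $\mathcal X^*_{n,k}$ denotes any minimizer. Throughout, $k/n\to\alpha\in(0,1)$.

Hero and Michel [1] analyzed a greedy approximation, modeled on that of Ravi et al. [2], which keeps the fullest cubes of a partition of resolution $1/m$. Suppose $f^\nu$ has bounded variation. Their Theorem 2 and Lemma 2 show that as $n\to\infty$ and then $m\to\infty$, the greedy weight divided by $n^\nu$ approaches
$$\Phi_0(\alpha)=\beta\min\Big\{\int_Af^\nu:\int_Af\ge\alpha\Big\},\tag{1}$$
where $\beta$ is the Beardwood–Halton–Hammersley constant [3]. They asked whether the exact graph is *tightly coverable*: do the cubes of a fine partition that contain its vertices contain only a small fraction of further sample points? If so, (1) would also be the limit for $L_{n,k}$.

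For tours through uniform points, Aldous and Krikun [7] proved an $L^2$ law of large numbers whose limit is convex in $\alpha$. They left the asymptotics of the variance open. Blanchard, Jacquillat and Jaillet [8] determined the planar $k$-TSP length up to constant factors. Gaussian limits are known for graphs through *all* the points, by work of Kesten and Lee [9] for the MST and of Su [10] for planar tours and matchings. These results do not cover $L_{n,k}$, since the quota $k$ couples all parts of the sample and the optimal graph may avoid whole regions.

We obtain the following results.

1. In the plane, for $f$ bounded away from zero and infinity, $n^{(\gamma-1)/2}(L_{n,k}-EL_{n,k})$ has a nondegenerate Gaussian limit, and its variance converges (Theorem 3). This holds for the $k$-MST with $\gamma\le1$ and for the $k$-TSP and $k$-ST with $\gamma=1$.
2. For the same planar graphs and any density, the first order limit is strictly convex and $C^1$ in $\alpha$, and the empirical measure of $\mathcal X^*_{n,k}$ converges a.s. (Theorem 2).
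3. For every $d\ge2$ and every density, $L_{n,k}/n^\nu$ converges a.s. for a class of quasi-additive functionals (Theorem 1). For the $k$-MST with $0<\gamma<d$, and for the $k$-TSP and planar $k$-ST with $\gamma=1$, the limit is strictly less than (1) and tight coverability fails (Theorem 2).

We replace the quota by a price per vertex, a device familiar from $k$-MST algorithms [11] and also used in [7]. Our differentiability proof adapts the rounding argument of Aizenman and Wehr [12], in the covering form of [13], [14]. The multiscale variance bound (Lemma 8) is due to Su [10], and our passage from Poisson to fixed sample size follows the scheme used there. The main new steps are Lemmas 5, 6, 7 and 9, which make that bound applicable to the constrained problem.

Section II gives the assumptions on $L$, and Section III the first order limit. The main theorems are stated in Section IV and proved in Section V. Sections VI and VII treat examples and influence functions.

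## II. Background

### A. Quasi-additive Euclidean Functionals

We take $L\ge0$ to be measurable, translation invariant, homogeneous of degree $\gamma$, and zero on sets of at most one point. Call $L$ *regular* if the following hold for finite subsets $S,T$ of a cube of side $t$, partitioned into $m^d$ equal cubes $Q_i$.

- **(Q1)** $|L(S\cup T)-L(S)|\le Ct^\gamma|T|^\nu$.
- **(Q2)** $L(S)\le\sum_iL(S\cap Q_i)+Ct^\gamma m^{d-\gamma}$.
- **(Q3)** $\sum_iL(S\cap Q_i)\le L(S)+t^\gamma r_m(|S|)$, where $r_m$ is nondecreasing and $r_m(j)=o(j^\nu)$ for fixed $m$.

The first two are the usual continuity and subadditivity conditions. The third holds when $L$ is pointwise close to its superadditive dual; [1] assumes closeness only in mean. The MST with $0<\gamma<d$, the TSP with $\gamma=1$ and the planar Steiner tree with $\gamma=1$ are regular [4], [5], [6]. A proof of (Q3) for the MST over the full range of $\gamma$ is in the Appendix.

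For regular $L$ and Borel $A$ one has the classical limit
$$L(\mathcal X_n\cap A)/n^\nu\to\beta\int_Af^\nu\quad(a.s.),\tag{2}$$
together with its analogue for Poisson means. Both also follow from Lemma 2 below.

### B. An Exchange Property

A *cell* is a half-open cube $q$ with integer vertices. Its side is always denoted by $\ell$. Each unit $(d-1)$-cube in a face of $q$ is the base of a *column* $c$ of $\ell$ unit cubes running across $q$.

Let $\xi\subset q$ be finite. Let $D_c\in\{0,\dots,\ell\}$ be the number of consecutive empty unit cubes at the start of $c$. Let $M_c$ be the number of points of $\xi$ within distance $100\sqrt d$ of its base. The *fence* $\Gamma(\xi)$ consists of one point, chosen by a fixed rule, from the first occupied unit cube of each nonempty column. Put
$$B(\xi)=C_0\sum_c\big[(1+D_c)^2+(1+M_c)^2\big].$$

Suppose $\xi$ is Poisson with intensity between two positive constants. The summands then have bounded moments of every order, and those based on a given face have a bounded range of dependence. Therefore
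$$EB\le C\ell^{d-1},\qquad \operatorname{Var}B\le C\ell^{d-1},\qquad \Pr(B>C_1\ell^{d-1})\le C\ell^{1-d}.\tag{3}$$

*Definition 1:* A regular functional with $\gamma\le1$ is *admissible* if, for suitable positive constants, the following hold.

- **(A1)** For $y\in S$ and any $y'$, both $L(S\cup\{y'\})$ and $L((S\setminus\{y\})\cup\{y'\})$ are at most $L(S)+C|y-y'|^\gamma$.
- **(A2)** $L(S)\ge c_0\sum_{y\in S}\operatorname{dist}(y,S\setminus\{y\})^\gamma$ when $|S|\ge2$.
- **(A3)** Let $\xi,\xi'$ be nonempty finite subsets of a cell $q$, let $\emptyset\ne S\cap q\subset\xi$, and let $T\subset\xi'$. Then the sets
$$S'=(S\setminus q)\cup T\cup\Gamma(\xi'),\qquad U=(S\cap q)\cup\Gamma(\xi)$$
satisfy $L(S')+L(U)\le L(S)+L(T)+B(\xi)+B(\xi')$.

*Lemma 1:* The MST with $0<\gamma\le1$ and the TSP with $\gamma=1$ are admissible for every $d\ge2$. The Steiner tree with $\gamma=1$ is admissible for $d=2$.

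The proof is in the Appendix.

## III. Minimal k-point Euclidean Graphs

### A. A Priced Problem

Rescale the sample to $Y_n=n^{1/d}\mathcal X_n\subset\Lambda_n=[0,n^{1/d}]^d$. For a price $\lambda\ge0$ define
$$\pi_\lambda(S)=\lambda|S|-L(S),\qquad F_\lambda(Y)=\max_{S\subset Y}\pi_\lambda(S).$$
We call a sequence of events *exponentially likely* if their complements have probability $O(e^{-cn})$ for some $c>0$.

*Lemma 2:* Let $L$ be regular. For a unit intensity Poisson process $\Pi$, the limit
$$g(\lambda)=\lim_{t\to\infty}t^{-d}EF_\lambda(\Pi\cap[0,t)^d)$$
exists. It is convex, nondecreasing and 1-Lipschitz, and $(\lambda-\beta)_+\le g(\lambda)\le\lambda$. Put
$$G(\lambda,\rho)=\rho^\nu g(\lambda\rho^{\gamma/d}).$$
For a Poisson process on $\Lambda_n$ with intensity $h(n^{-1/d}x)$, where $h$ is integrable, $n^{-1}EF_\lambda\to\int G(\lambda,h)$. Moreover, for Borel $A$ and $K,\delta>0$, it is exponentially likely that
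$$\sup_{\lambda\le K}\Big|n^{-1}F_\lambda(Y_n\cap n^{1/d}A)-\int_AG(\lambda,f)\Big|\le\delta.$$

*Proof of Lemma 2*

Let $a(t)=EF_\lambda(\Pi\cap[0,t)^d)$. This function is nondecreasing and at most $\lambda t^d$. By (Q2), $a(mt)\ge m^d(a(t)-Ct^\gamma)$. Thus $\liminf_T a(T)/T^d\ge(a(t)-Ct^\gamma)/t^d$ for every $t$, and the limit exists. The listed properties of $g$ are inherited from $F_\lambda$. By scaling, the limit at intensity $\rho$ is $G(\lambda,\rho)$.

Conditions (Q2) and (Q3) now give the Poisson assertion when $h$ is constant on the cubes of a partition. If $Y,Y'\subset\Lambda_n$ differ in $j$ points, (Q1) gives
$$|F_\lambda(Y)-F_\lambda(Y')|\le\lambda j+Cn^{1-\nu}j^\nu.\tag{4}$$
By coupling, $|G(\lambda,\rho)-G(\lambda,\rho')|\le\lambda|\rho-\rho'|+C|\rho-\rho'|^\nu$. These bounds extend the assertion to all $h$ by $L^1$ approximation. They also give convergence of the mean for the i.i.d. sample, which differs from a Poisson sample in $O(\sqrt n)$ points on average.

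For concentration we use Rhee's argument [15]. Fix $\eta>0$. By concentration of Hamming distance, it is exponentially likely that changing at most $\eta n$ sample points can bring $F_\lambda$ to at most its median, and likewise to at least its median. By (4), $F_\lambda$ is then within $C(\eta+\eta^\nu)n$ of the median. Since $0\le F_\lambda\le\lambda n$, the mean and median differ by $o(n)$. Uniformity follows because $F_\lambda/n$ is 1-Lipschitz in $\lambda$. □

By (Q1), $0\le F_\lambda(Y)-\pi_\lambda(Y)\le Cn\lambda^{-\nu/(1-\nu)}$ for $Y\subset\Lambda_n$. Letting $\lambda\to\infty$ in Lemma 2 therefore recovers (2), with $\beta=\lim(\lambda-g(\lambda))$.

### B. The First Order Limit

Define
$$H(\lambda)=\int G(\lambda,f(x))\,dx,\qquad \Phi(\alpha)=\max_{\lambda\ge0}\{\lambda\alpha-H(\lambda)\}.\tag{5}$$
The maximum is attained because $H(\lambda)\ge\lambda-\beta$.

*Theorem 1:* Let $L$ be regular and let $f$ be any density. For each $\delta>0$ it is exponentially likely that $|L_{n,k}/n^\nu-\Phi(\alpha)|\le\delta$. In particular, $L_{n,k}/n^\nu\to\Phi(\alpha)$ a.s.

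*Proof of Theorem 1*

Put $\mathcal L=n^{\gamma/d}L_{n,k}$. Clearly $\mathcal L\ge\mu k-F_\mu(Y_n)$ for all $\mu\ge0$. Choose $\mu$ to maximize the right side. Since $F_\mu(Y_n)\ge(\mu-C)n$, we have $\mu\le K=K(\alpha)$ for large $n$. By maximality there are sets $S_1,S_2$, both optimal at price $\mu$, with $|S_1|\le k\le|S_2|$.

Partition $\Lambda_n$ into $m^d$ cubes. Let $T_i$ agree with $S_2$ on the first $i$ cubes and with $S_1$ on the rest. Define $T_i'$ with the roles reversed. By (Q2) and (Q3),
$$\pi_\mu(T_i)+\pi_\mu(T_i')\ge2F_\mu(Y_n)-o(n),$$
with a deterministic error for fixed $m$. Hence $\pi_\mu(T_i)\ge F_\mu(Y_n)-o(n)$.

Some $|T_i|$ is within $j$ of $k$, where $j$ is the largest number of sample points in one cube. Using (Q1) to correct its size gives
$$\mathcal L\le\mu k-F_\mu(Y_n)+Kj+Cn^{1-\nu}j^\nu+o(n).$$
For any $\eta>0$ and large $m$, it is exponentially likely that $j\le\eta n$. Lemma 2 completes the proof. □

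## IV. Limit Theorems for the Exact k-point Graph

*Theorem 2:* Let $f$ be any density and let $\alpha\in(0,1)$.

(a) Suppose $L$ is admissible, or is the MST with any $0<\gamma<d$. Then $\Phi(\alpha)<\Phi_0(\alpha)$. There is $\epsilon_0>0$ such that, for every $m$, a.s. for all large $n$, the resolution $1/m$ cubes meeting $\mathcal X^*_{n,k}$ contain at least $k+\epsilon_0n$ sample points.

(b) If $L$ is admissible, the maximizer $\lambda_\alpha$ in (5) is unique and positive. Also $\Phi\in C^1(0,1)$ and $\Phi'(\alpha)=\lambda_\alpha$.

(c) If $L$ is admissible and $d=2$, then $g$ has a continuous derivative $\theta<1$, and $\Phi$ is strictly convex. Almost surely, in the weak topology,
$$\frac1n\sum_{x\in\mathcal X^*_{n,k}}\delta_x\ \to\ \theta\big(\lambda_\alpha f(x)^{\gamma/2}\big)f(x)\,dx.\tag{6}$$

In the setting of (c), put $\lambda=\lambda_\alpha$ and $s=\lambda\rho^{\gamma/2}$, and define
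$$I(\rho)=\partial_\rho G(\lambda,\rho)=\lambda\big[\nu g(s)/s+(1-\nu)\theta(s)\big].\tag{7}$$
Convexity gives $g(s)\le s\theta(s)$, so $0\le I(\rho)<\lambda$. Our main result is the following.

*Theorem 3:* Let $d=2$, let $L$ be admissible, and suppose $0<\inf f\le\sup f<\infty$. For a Poisson process $\Pi$ of intensity $\rho>0$ on $[0,2^J)^2$, the limit
$$w(\rho)=\lim_{J\to\infty}4^{-J}\operatorname{Var}\big(F_{\lambda_\alpha}(\Pi)-I(\rho)|\Pi|\big)$$
exists. The constant
$$\sigma^2=\operatorname{Var}I(f(x_1))+\int w(f(x))\,dx\tag{8}$$
is finite, and its second term is strictly positive. As $n\to\infty$,
$$n^{(\gamma-1)/2}\big(L_{n,k}-EL_{n,k}\big)\Rightarrow N(0,\sigma^2),\qquad n^{\gamma-1}\operatorname{Var}L_{n,k}\to\sigma^2 .$$

We make three remarks.

1. Part (a) answers the tight cover question of [1] in the negative for these graphs, for every density and every $\alpha\in(0,1)$.
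2. Formula (6) explains the gap. The greedy method keeps all the points in one region and none elsewhere. The optimum discards a positive fraction of the points at every level of the density.
3. The fluctuations of $L_{n,k}/n^\nu$ in Theorem 3 have exact order $n^{-1/2}$, without any smoothness of $f$. The centering is the mean; we claim no rate for $EL_{n,k}/n^\nu-\Phi(\alpha)$.

## V. Proofs of Theorems 2 and 3

Lemmas 3 and 4 give cell and moment estimates. Lemmas 5 and 6 establish the regularity of $g$ and lead to Theorem 2. Lemma 7 replaces the quota by a small penalty. Lemmas 8 and 9 then reduce the penalized problem to a sum over independent cells.

Unless stated otherwise, $L$ is admissible. Constants $C$ may depend on $L$, on upper and lower bounds for the intensity, and on an upper bound for the price. They do not depend on $\ell$ or $n$. For the configuration under discussion, $N_q$, $B_q$ and $F_\lambda(q)$ are the values of $|\cdot|$, $B$ and $F_\lambda$ on its restriction to $q$.

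In (A3) we have $|S'|+|U|\ge|S|+|T|$. So at every price,
$$\pi_\lambda(S')+\pi_\lambda(U)\ge\pi_\lambda(S)+\pi_\lambda(T)-B(\xi)-B(\xi').\tag{9}$$

*Lemma 3:* Let $S\subset Y$ lie in a cube tiled by cells of side $\ell$. Put $U_q=(S\cap q)\cup\Gamma(Y\cap q)$ if $S$ meets $q$, and $U_q=\emptyset$ otherwise. The deficits $\delta_q=F_\lambda(q)-\pi_\lambda(U_q)\ge0$ satisfy
$$\sum_q\delta_q\le F_\lambda(Y)-\pi_\lambda(S)+\sum_q(2B_q+C\ell^\gamma).\tag{10}$$
For a Poisson process of constant intensity $\rho$,
$$|EF_\lambda(q)-\ell^dG(\lambda,\rho)|\le C\ell^{d-1}.\tag{11}$$

*Proof of Lemma 3*

Apply (A3), with $T=\emptyset$ and $\xi=\xi'=Y\cap q$, successively in the cells met by $S$. Each step changes the set only in its own cell. Summing gives $\sum L(U_q)\le L(S)+2\sum B_q$, and hence
$$\pi_\lambda(S)\le\sum\pi_\lambda(U_q)+2\sum B_q.$$
By (Q2), $F_\lambda(Y)\ge\sum(F_\lambda(q)-C\ell^\gamma)$. These two inequalities give (10). For (11), use them with $S$ optimal, take expectations using (3), and let the cube grow. □

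For $0\le\epsilon\le\lambda$ define the penalized value
$$V_\epsilon(Y)=\max_{S\subset Y}\big\{\pi_\lambda(S)-\epsilon\,\big||S|-k\big|\big\}.$$
If $Z$ is a function of a Poisson process, $Z^q$ denotes its value after the points in $q$ are independently resampled.

*Lemma 4:* Let $Z=V_\epsilon(\Pi)$, where $\Pi$ is Poisson on a cube with intensity between two positive constants. For every cell,
$$\|Z-Z^q\|_4\le C\ell^{d/2}.\tag{12}$$
If $q$ lies in the cube and $S_q$ attains $F_\lambda(q)$, then
$$\operatorname{Var}F_\lambda(q)\le C\ell^d\big(E|S_q|/\ell^d\big)^{1/2}\le C'\ell^d.\tag{13}$$
If $f$ lies between two positive constants, then $\|V_\epsilon(Y_n)-EV_\epsilon(Y_n)\|_4\le C\sqrt n$.

*Proof of Lemma 4*

If an optimal subset of $Y\cup\{y\}$ uses $y$, move $y$ to the nearest point of $Y$. This loses at most one vertex, so (A1) gives
$$0\le V_\epsilon(Y\cup\{y\})-V_\epsilon(Y)\le2\lambda+C\operatorname{dist}(y,Y)^\gamma.\tag{14}$$
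For $Y=\emptyset$ the bound is $2\lambda$.

Resampling a unit cell $u$ thus changes $Z$ by at most $C(N_u+N_u')(1+R_u)$. Here $N_u'$ is the new count, and $R_u$ is the distance from $u$ to the remaining points, capped at the diameter of the domain. This bound has uniformly bounded moments. Reveal the unit cells of $q$ in order, conditionally on the exterior of $q$. The martingale differences are bounded in $L^4$, and Burkholder's inequality gives (12). Revealing sample points in order proves the last assertion in the same way.

For (13), take $Z=F_\lambda(q)$. The Efron–Stein inequality gives $\operatorname{Var}Z\le\sum_uE(Z-Z^u)_+^2$. We can have $Z>Z^u$ only if $S_q$ meets $u$. Each term is therefore at most $C\Pr(S_q\cap u\ne\emptyset)^{1/2}$, and the Cauchy–Schwarz inequality finishes the proof. □

*Lemma 5:* We have $g(\lambda)=o(\lambda)$ as $\lambda\downarrow0$. If $0<\lambda_1<\lambda_3$ have midpoint $\lambda_2$ and $g(\lambda_2)>0$, then $g(\lambda_1)+g(\lambda_3)>2g(\lambda_2)$.

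*Proof of Lemma 5*

By (A2), $g(\lambda)\le E(\lambda-c_0R_0^\gamma)_+=o(\lambda)$, where $R_0$ is the Poisson nearest neighbor distance. Since also $g(\lambda)\ge\lambda-\beta$, the function $g$ is not affine on $(0,\infty)$. We use rare cells to transfer this curvature to the given prices.

Write $\Delta h=h(\lambda_1)+h(\lambda_3)-2h(\lambda_2)$. The overlapping intervals $[r\lambda_1,r\lambda_3]$, $r>0$, cover $(0,\infty)$, so $g$ is not affine on one of them. Thus $4a:=\Delta G(\cdot,\rho)>0$ for some $\rho>0$. Choose $\rho'$ with $G(\lambda_2,\rho')>8\lambda_2$. Call a cell *marked* if
$$\Delta F(q)\ge a\ell^d,\qquad F_{\lambda_2}(q)\ge4\lambda_2\ell^d,\qquad B_q\le\ell^{d-1/2}.$$
Give the two halves of $q$ the intensities $\rho$ and $\rho'$. By Lemma 2, (13) and (3), the cell is then marked with probability tending to one as $\ell\to\infty$. By absolute continuity, for large $\ell$ it is marked with some probability $p_\ell>0$ at unit intensity.

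Now take unit intensity in a large cube $R$ tiled by cells of side $\ell$. Let $S$ be optimal at price $\lambda_2$. For large $R$,
$$\frac{g(\lambda_2)}{2\lambda_2}|R|\le E|S|\le\sum_q(2\ell^{2d})^{1/2}\Pr(S\text{ meets }q)^{1/2}.$$
So the average of $\Pr(S\text{ meets }q)$ is at least some $b>0$ independent of $\ell$. Fix $\ell$ so large that $p_\ell>0$, that $\ell^{-1/2}<\min(\lambda_2,a/8)$, and that the event $\{N_q\le2\ell^d,\ B_q\le\ell^{d-1/2}\}$ has probability at least $1-b/2$.

Suppose this event holds, $S$ meets $q$, and resampling makes $q$ marked. By (9), the resampling raises $F_{\lambda_2}(R)$ by at least
$$4\lambda_2\ell^d-2\lambda_2\ell^d-2\ell^{d-1/2}>0.$$
Every optimizer of the resampled process must therefore meet $q$. Resampling preserves the law. Hence the expected fraction of cells that are both marked and met by $S$ is at least $bp_\ell/2$.

Apply (9) in all such cells, with $\xi'=\xi$ and $T$ optimal at price $\lambda_i$. For $i=1,3$ this gives
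$$F_{\lambda_i}(R)\ge\pi_{\lambda_i}(S)+\sum\big[F_{\lambda_i}(q)-\pi_{\lambda_i}(U_q)-2B_q\big].$$
Add the two inequalities and use $\pi_{\lambda_1}+\pi_{\lambda_3}=2\pi_{\lambda_2}$. We obtain $\Delta F(R)\ge\sum[\Delta F(q)-4B_q]$, and each summand is at least $a\ell^d/2$. Thus $\Delta g\ge abp_\ell/4>0$. □

*Lemma 6:* If $d=2$, then $g$ is continuously differentiable.

*Proof of Lemma 6*

By convexity it suffices to show that the one-sided derivatives $\theta_-\le\theta_+$ agree at each $\lambda>0$. Fix $K\ge1$. For a square cell of side $\ell\ge K/\lambda$, put $t=K/\ell$ and
$$W_q=\big[F_{\lambda+t}(q)-F_\lambda(q)-t\ell^2\theta_-\big]/\ell .$$

First use the intensity $\rho=(\lambda/(\lambda+t))^{2/\gamma}$. Then
$$G(\lambda+t,\rho)-G(\lambda,\rho)=\rho^\nu\big[g(\lambda)-g(\lambda-t\rho^{\gamma/2})\big]\le t\theta_-.$$
By (11) and (13), $\Pr_\rho(W_q\le C_2)\ge1/2$, where $C_2$ does not depend on $K$ or $\ell$. The likelihood ratio of this law to the unit intensity law has second moment $\exp(\ell^2(1-\rho)^2)\le\exp(CK^2)$. By the Cauchy–Schwarz inequality, at unit intensity
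$$\Pr(W_q\le C_2)\ge\tfrac14e^{-CK^2}.\tag{15}$$

From now on the intensity is one. Call $q$ *thin* if $\ell\ge K/\lambda$, $W_q\le C_2+1$ and $B_q\le C_1\ell$. Consider nested squares $q_j$ of side $2^j$. By (14), deleting the points of a fixed $q_i$ a.s. leaves $\liminf_jW_{q_j}$ unchanged. Kolmogorov's zero-one law makes this limit inferior a.s. constant, and (15) shows that it is at most $C_2$. By (3) and the Borel–Cantelli lemma, $B_{q_j}\le C_12^j$ eventually. So a.s. some $q_j$ is thin.

Choose the nesting at random, making each $q_j$ a uniform quadrant of $q_{j+1}$. The probability that none of $q_0,\dots,q_J$ is thin equals the expected fraction $\eta_J$ of a square of side $2^J$ left uncovered by its thin dyadic subsquares. Hence $\eta_J\to0$.

Tile a large square $R$ by squares of side $2^J$. Let $S$ be optimal in $R$ at price $\mu=\lambda+4^{-J}$. Since $|S|\ge(F_\mu(R)-F_\lambda(R))/(\mu-\lambda)$,
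$$\liminf_R E|S|/|R|\ge\theta_+.$$
Suppose $S$ meets a thin dyadic subsquare $q$ of a tile. Optimality of $S$ and (9) give $\pi_\mu(U_q)\ge F_\mu(q)-2B_q\ge F_\lambda(q)-2B_q$. Consequently
$$(t-4^{-J})|U_q|\le F_{\lambda+t}(q)-\pi_\mu(U_q)\le t\ell^2\theta_-+C\ell .$$
As $t\ge2^{-J}$, this yields $|S\cap q|\le\ell^2(\theta_-+C/K)/(1-2^{-J})$. The bound is trivial if $S$ misses $q$.

The maximal thin squares are disjoint. By the Cauchy–Schwarz inequality, the uncovered unit cells contain at most $|R|(2\eta_J)^{1/2}$ points in expectation. Letting $R$ and then $J$ grow gives $\theta_+\le\theta_-+C/K$. Finally let $K\to\infty$. □

*Proof of Theorem 2*

(a) We first show that
$$g(\lambda)>\lambda-\beta\quad\text{for all }\lambda\ge0.\tag{16}$$
The function $g(\lambda)-\lambda$ is nonincreasing and at least $-\beta$. If it attained $-\beta$, then $g$ would be affine and positive on a half-line. For admissible $L$ this contradicts Lemma 5.

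For the MST with arbitrary $\gamma$, take $r^\gamma>\lambda$. A positive fraction $p$ of the Poisson points $y$ have two properties: no other point lies within distance $r$ of $y$, and every point of the sphere of radius $r$ about $y$ is within $r/10$ of the process. Suppose such a $y$, away from the boundary, had two tree neighbors $u,v$ with $|u-y|\ge|v-y|$. The points near the sphere would connect $u$ to $v$ by edges all shorter than $|u-y|$. One of these could replace $uy$, contradicting minimality. So $y$ is a leaf. Deleting all these leaves gives $g(\lambda)\ge\lambda-\beta+p(r^\gamma-\lambda)$, which proves (16).

The minimum in (1) is attained by a superlevel set $A$ of $f$, completed if necessary by part of a level set. Let $\lambda$ attain (5). By (16),
$$H(\lambda)\ge\int_AG(\lambda,f)>\lambda\alpha-\beta\int_Af^\nu.$$
Thus $\Phi(\alpha)<\Phi_0(\alpha)$.

Let $D$ be the union of the resolution $1/m$ cubes meeting $\mathcal X^*_{n,k}$. There are finitely many possible unions, so a.s. $\int_Df\ge\alpha$ for large $n$. By (Q1), (2) and Theorem 1,
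$$C\big((|\mathcal X_n\cap D|-k)/n\big)^\nu\ge\Phi_0(\alpha)-\Phi(\alpha)-o(1).$$
This gives an $\epsilon_0$ independent of $m$.

(b) Lemma 5 and dominated convergence give $H(\lambda)=o(\lambda)$, so every maximizer is positive. Between two distinct maximizers, $H$ would be affine with slope $\alpha$, and hence positive at their midpoint. Lemma 5, applied under the integral, excludes this. The maximizers form the subdifferential of the convex function $\Phi$, which proves (b).

(c) Lemma 6 gives continuity of $\theta$. We have $\theta<1$ because $g$ is 1-Lipschitz and strictly convex on a half-line. By dominated convergence, $H'(\lambda)=\int f\,\theta(\lambda f^{\gamma/2})$, and $H'(\lambda_\alpha)=\alpha$. Thus $\Phi'$ is injective and $\Phi$ is strictly convex.

Put $S=\sqrt n\,\mathcal X^*_{n,k}$ and $\lambda=\lambda_\alpha$. By Theorem 1, $\pi_\lambda(S)=nH(\lambda)+o(n)$ a.s. Fix a uniform partition $\{Q_i\}$ of the unit square, and write $S_i$ and $Y_{n,i}$ for the restrictions of $S$ and $Y_n$ to $\sqrt nQ_i$. By (Q3) and Lemma 2, $\pi_\lambda(S_i)=F_\lambda(Y_{n,i})-o(n)$ for each $i$. For small $t$ of either sign, it follows that
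$$t|S_i|\le F_{\lambda+t}(Y_{n,i})-F_\lambda(Y_{n,i})+o(n).$$
Let $n\to\infty$ and then $t\to0$. This gives $|S_i|/n\to\int_{Q_i}f\,\theta(\lambda f^{\gamma/2})$, and (6) follows. □

For the rest of this section we assume the hypotheses of Theorem 3 and put $\lambda=\lambda_\alpha$. Since $H\ge0$ and $H'(\lambda)=\alpha>0$, we have $H(\lambda)>0$. Let $\Pi_n$ be Poisson on $\Lambda_n$ with intensity $f(x/\sqrt n)$.

We shall use the following *local homogeneity*. Fix $\ell$, and let $\rho_q$ be the mean intensity in a grid cell $q$. Only $O(\sqrt n)$ cells cross $\partial\Lambda_n$. The step function with values $\rho_q$, rescaled to the unit square, tends to $f$ in $L^1$. So the average total variation distance between $\Pi_n\cap q$ and a Poisson process of constant intensity $\rho_q$ tends to zero. Limits of averaged moments of cell statistics bounded by polynomials in $N_q$ may therefore be computed at constant intensity $f(x)$ and integrated over $x$.

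*Lemma 7:* There is a sequence $\epsilon_n\to0$ such that
$$\big\|V_{\epsilon_n}(Y_n)-(\lambda k-n^{\gamma/2}L_{n,k})\big\|_2=o(\sqrt n).$$

*Proof of Lemma 7*

Write $\mathcal L=n^{\gamma/2}L_{n,k}$. The difference in the statement always lies in $[0,Cn]$. We show that, for each fixed $\epsilon\in(0,\lambda)$ and large $n$, it exceeds $n^{1/4}$ with probability at most $n^{-3}$. A sufficiently slow choice of $\epsilon_n$ then proves the lemma.

Put $K=2\ell^2\sup f$. For $\mu=\lambda\pm\epsilon$, define
$$\psi_q^\mu=\min\big\{F_\lambda(q),\ F_\lambda(q)+F_\mu(q)-2F_{(\lambda+\mu)/2}(q)\big\}\,1_{\{N_q\le K\}}.$$
Use local homogeneity, (11) and (13). As $n\to\infty$ and then $\ell\to\infty$, the Poisson mean of $n^{-1}\sum_q\psi_q^\mu$ tends to
$$\int\min\big\{G(\lambda,f),\ G(\lambda,f)+G(\mu,f)-2G(\tfrac{\lambda+\mu}2,f)\big\}.$$
This is positive, by $H(\lambda)>0$ and Lemma 5. In view of (3), we can fix $\ell$ and $a>0$ so that, for both values of $\mu$ and large $n$, the left side of
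$$\sum_q\big(\psi_q^\mu-4B_q-C\ell^\gamma\big)\ge an\tag{17}$$
has mean at least $2an$. Here $C$ is the constant in (10).

The summands are independent and have bounded moments of every order. So (17) fails with probability $O(n^{-p})$ for every $p$. The same is true for $Y_n$, since $\Pr(|\Pi_n|=n)\ge c/\sqrt n$. By Lemma 2 and Theorem 1, it is also exponentially likely that
$$F_\lambda(Y_n)-(\lambda k-\mathcal L)<an.\tag{18}$$

Assume (17) and (18), and let $S$ attain $V_\epsilon(Y_n)$. Then $\pi_\lambda(S)\ge\lambda k-\mathcal L$. We claim that $||S|-k|\le K$. If not, take $\mu=\lambda+\epsilon$ when $|S|<k-K$, and $\mu=\lambda-\epsilon$ when $|S|>k+K$.

An exchange in a cell with $N_q\le K$ leaves $|S|$ on the same side of $k$. On that side the objective is $\pi_\mu$ plus a constant. If $S$ meets such a cell, optimality and (9) give $\pi_\mu(U_q)\ge F_\mu(q)-2B_q$. Hence
$$\psi^\mu_q\le F_\lambda(q)+F_\mu(q)-\pi_\lambda(U_q)-\pi_\mu(U_q)\le\delta_q+2B_q .$$
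The bound $\psi^\mu_q\le\delta_q+2B_q$ also holds if $S$ misses $q$, since then $\delta_q=F_\lambda(q)$. It is trivial if $N_q>K$. Summing over cells and using (10) and (18) contradicts (17). This proves the claim.

It remains to add or delete at most $K$ vertices. A set of at least $k$ points in $\Lambda_n$ contains two at distance $O(1)$. By (A1), one of them can be deleted at cost $O(1)$. Except with probability $n^{-4}$, all squares of a partition of $\Lambda_n$ with suitable mesh of order $\sqrt{\log n}$ are occupied. Every nonempty proper subset of $Y_n$ is then within $O(\sqrt{\log n})$ of its complement, and (A1) bounds the cost of an addition. Thus $V_\epsilon(Y_n)-(\lambda k-\mathcal L)\le CK\sqrt{\log n}$. □

The next lemma is a qualitative variant of Su's multiscale bound [10, Theorem 3.1]. For completeness, the Appendix gives a proof by Su's method.

*Lemma 8:* For $A,\omega>0$ there are an integer $h$ and $\eta>0$ with the following property. Let $Z\in L^2$ be a function of a Poisson process on a finite union $\Omega$ of dyadic squares of side $2^J$, where $J\ge h$. Suppose that, for each $\ell=2^j$ with $J-h\le j\le J$, the dyadic squares of side $\ell$ in $\Omega$ satisfy
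$$\|Z-Z^q\|_4\le A\ell\ \text{ for all }q,\qquad \operatorname{avg}_q\Pr(|Z-Z^q|>A\ell)\le\eta.$$
Then $\operatorname{Var}Z\le\omega|\Omega|$.

*Lemma 9:* Put $V=V_{\epsilon_n}$, and let $Q$ range over dyadic squares of side $2^J$. Then
$$\lim_{J\to\infty}\limsup_{n\to\infty}\frac1n\operatorname{Var}\Big(V(\Pi_n)-\sum_{Q\subset\Lambda_n}F_\lambda(Q)\Big)=0.\tag{19}$$
At constant intensity $\rho$, with $R$ ranging over dyadic squares of side at least $2^J$,
$$\lim_{J\to\infty}\sup_R\frac1{|R|}\operatorname{Var}\Big(F_\lambda(R)-\sum_{Q\subset R}F_\lambda(Q)\Big)=0,\tag{20}$$
uniformly for $\rho$ in compact subsets of $(0,\infty)$.

*Proof of Lemma 9*

Let $Z$ be one of $V(\Pi_n)$, $F_\lambda(Q)$ and $F_\lambda(R)$, and let $q$ be a dyadic cell in its domain. We claim that
$$Z^q-Z\ge F_\lambda(q)^q-F_\lambda(q)-(2C_1+1)\ell\tag{21}$$
fails with average probability tending to zero as $\ell\to\infty$, uniformly in the sizes of $Q$ and $R$. For $\Pi_n$ we first let $n\to\infty$, and the average runs over all cells in all the squares $Q$.

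The original and resampled processes are exchangeable, so the claim also gives the matching upper bound. The term $F_\lambda(q)^q-F_\lambda(q)$ cancels in the differences (19) and (20). Thus the claim, (12) and Lemma 8 prove the lemma.

Let $S$ attain $Z$, and suppose first that $S$ meets $q$. By (3), outside an event of probability $O(1/\ell)$, the old and new boundary terms are at most $C_1\ell$. For large $\ell$ this implies that the resampled cell is nonempty. Apply (9) with $T$ optimal in the resampled cell. The penalty, if present, changes by at most $\epsilon_n(N_q+N_q^q)$, which tends to zero in probability. This gives (21).

If $S$ misses $q$, then $Z^q\ge Z$. A failure of (21) then requires $F_\lambda(q)^q-F_\lambda(q)>\ell$. Fix $\tau>0$ and distinguish two kinds of cells.

*Cells with $G(\lambda,\rho_q)\ge\tau$.* For $Z=V(\Pi_n)$ we have $F_\lambda(\Pi_n)-\pi_\lambda(S)\le\epsilon_n\max(|\Pi_n|,k)$. In the other cases $S$ is optimal at price $\lambda$. So (10) gives $\operatorname{avg}E\delta_q\le C\ell+o(1)$. A missed cell has $\delta_q=F_\lambda(q)$. By (11) and (13), $F_\lambda(q)\ge\tau\ell^2/2$ with probability tending to one. Markov's inequality now gives
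$$\operatorname{avg}_q\Pr\big(S\text{ misses }q\big)1_{\{G(\lambda,\rho_q)\ge\tau\}}\to0\qquad(\ell\to\infty).\tag{22}$$

*Cells with $G(\lambda,\rho_q)<\tau$.* At constant intensity $\rho$, (11) gives, for $0<t\le1$,
$$\frac{E|S_q|}{\ell^2}\le\frac{G(\lambda+t,\rho)-G(\lambda,\rho)}t+\frac C{t\ell}.$$
By Lemma 6, $\partial_\lambda G$ is continuous and vanishes wherever $G$ does. By compactness, the right side is uniformly small for these cells if $\tau$ and $t$ are small and $\ell$ is then large. By (13), $\operatorname{Var}F_\lambda(q)/\ell^2$ is small too. Chebyshev's inequality makes $\Pr(F_\lambda(q)^q-F_\lambda(q)>\ell)$ as small as we wish.

Letting $\ell\to\infty$ and then $\tau\to0$ proves the claim. □

*Proof of Theorem 3*

*Step 1: local covariances.* Let $\Sigma_J(\rho)$ be the covariance matrix of $2^{-J}(F_\lambda(Q),N_Q)$ at intensity $\rho$. By (13) and (20), these matrices form a Cauchy sequence, locally uniformly in $\rho$.

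Differentiating the Poisson law gives $\operatorname{Cov}(F_\lambda(Q),N_Q)=\rho\,\partial_\rho EF_\lambda(Q)$. Locally uniform convergence of the derivatives identifies the limiting off-diagonal entry as $\rho I(\rho)$. Hence $w(\rho)$ exists, and
$$\Sigma_J(\rho)\to\Sigma(\rho)=\begin{pmatrix}w(\rho)+\rho I(\rho)^2&\rho I(\rho)\\ \rho I(\rho)&\rho\end{pmatrix}.$$

*Step 2: the Poisson limit.* For fixed $J$, the vectors $(F_\lambda(Q),N_Q)$ are independent and have bounded fourth moments. By Lyapunov's theorem and local homogeneity, their centered sum divided by $\sqrt n$ tends to a Gaussian vector with covariance $\int\Sigma_J(f)$. Let $J\to\infty$ and use (19). With $b_n=EV(\Pi_n)$ and $N=|\Pi_n|$, we obtain
$$n^{-1/2}\big(V(\Pi_n)-b_n,\ N-n\big)\Rightarrow(\zeta_1,\zeta_2)\sim N\Big(0,\int\Sigma(f)\Big).$$
The conditional variance of $\zeta_1$ given $\zeta_2$ is exactly (8).

*Step 3: fixed sample size.* Realize $\Pi_n$ as the first $N$ points of the sequence $\sqrt n\,x_i$, with $N$ independent of the sequence. By (14), $E[\,|V(\Pi_n)-V(Y_n)|\mid N]\le C|N-n|$ when $N\ge n/2$. For a bounded Lipschitz function $\varphi$ and $\delta>0$, it follows that
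$$E\varphi\Big(\frac{V(Y_n)-b_n}{\sqrt n}\Big)=E\Big[\varphi\Big(\frac{V(\Pi_n)-b_n}{\sqrt n}\Big)\,\Big|\,|N-n|\le\delta\sqrt n\Big]+O(\delta).$$
Let $n\to\infty$ and then $\delta\to0$. This shows that $(V(Y_n)-b_n)/\sqrt n\Rightarrow N(0,\sigma^2)$.

By tightness and Lemma 4, these variables have bounded fourth moments. Their means therefore tend to $0$ and their variances to $\sigma^2$. Lemma 7 transfers both the Gaussian limit and the variance limit to $n^{\gamma/2}L_{n,k}$.

*Step 4: positivity.* Since $H(\lambda)>0$, it suffices to show that $G(\lambda,\rho)>0$ implies $w(\rho)>0$. Suppose instead that $w(\rho)=0$. Fix $\rho'>\rho$ and a dyadic $\ell$. For $\Pi$ of intensity $\rho$ in a large dyadic square $R$, let $h_q$ be the centered conditional expectation of $F_\lambda(R)-I(\rho)N_R$ given $\Pi\cap q$. Orthogonality gives $\sum_qEh_q^2=o(|R|)$.

Form $\Pi^+$ by adding independent points of intensity $\rho'-\rho$ in $q$. Then
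$$E\big[F_\lambda(\Pi^+)-F_\lambda(\Pi)\big]-I(\rho)(\rho'-\rho)\ell^2=E_{\rho'}h_q .$$
The likelihood ratio in $q$ is square integrable, so the average of the right side tends to zero as $R$ grows.

On the other hand, $F_\lambda(\Pi^+)-F_\lambda(\Pi)\ge0$ always. When the optimizer for $\Pi$ meets $q$, (9) bounds this difference below by
$$F_\lambda(\Pi^+\cap q)-F_\lambda(\Pi\cap q)-B(\Pi^+\cap q)-B(\Pi\cap q).$$
This variable has $L^2$ norm $O(\ell^2)$ and mean $\ell^2[G(\lambda,\rho')-G(\lambda,\rho)]+O(\ell)$. Using (22) and letting $\ell\to\infty$, we get
$$G(\lambda,\rho')-G(\lambda,\rho)\le I(\rho)(\rho'-\rho).$$
But $G(\lambda,\rho')/\rho'\to\lambda$ as $\rho'\to\infty$, while $I(\rho)<\lambda$. This contradiction completes the proof. □

## VI. Examples

Let $d=2$, let $L$ be admissible, and take $f$ uniform. Then $\theta(\lambda_\alpha)=\alpha$, and (6) says that the optimal vertices spread evenly over the whole square. We have $\Phi(\alpha)<\beta\alpha$ and $\sigma^2=w(1)>0$. In particular, the shortest cycle through a fraction $\alpha$ of $n$ uniform points in a square of area $n$ has variance asymptotic to $w(1)n$. This settles the planar variance question raised in [7, Section 2.1].

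Next let $f$ be an isotropic Gaussian density restricted to the square and normalized. The minimizing set in (1) is the intersection of the square with a disk, so the greedy retained fraction jumps from one to zero. By (6), the exact retained fraction is a continuous function of the radius and is less than one even at the mode.

## VII. Influence Functions

Assume the hypotheses of Theorem 3, and perturb $f$ to $f_u=(1-u)f+uf_1$, where $f_1$ is any density. By (7), $\partial_\rho G(\lambda,\rho)$ is continuous and bounded by $\lambda$. The maximizer in (5) is unique, and the maximization can be restricted to a fixed compact interval. The envelope theorem therefore gives
$$\frac{d}{du}\Phi_{f_u}(\alpha)\Big|_{u=0+}=\int\mathrm{IC}(x)f_1(x)\,dx,\qquad \mathrm{IC}(x)=EI(f(x_1))-I(f(x)).$$
Thus the exact graph has a bounded influence function, with $|\mathrm{IC}|\le\lambda_\alpha$.

For the greedy statistic, [1, Section VII] suggests approximating the asymptotic variance by the mean square of the influence function. For the exact statistic $L_{n,k}/n^\nu$, formula (8) reads
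$$\sigma^2=\int\mathrm{IC}^2f+\int w(f).$$
The corresponding approximation is therefore always too small. For uniform $f$ it gives zero.

## VIII. Conclusion

For the graphs covered by Theorem 2(a), the exact $k$-point optimum has a strictly smaller limit than its greedy approximation. For admissible functionals in the plane, we have also found the limiting location of its vertices and, for densities bounded away from zero and infinity, its Gaussian fluctuations. The fluctuation proof relies on boundary costs and random fluctuations in a cell having the same order, which is special to $d=2$. Dimensions $d\ge3$ and exponents $\gamma>1$ are not covered by Theorem 3.

## IX. Appendix

*Proof of (Q3) for the MST*

Take $t=1$. Let $\kappa_r(S)$ be the number of components when points at distance at most $r$ are joined. Then $L(S)=\int_0^{\sqrt d}(\kappa_r(S)-1)_+\gamma r^{\gamma-1}dr$. A component of $S\cap Q_i$ farther than $r$ from $\partial Q_i$ is also a component of $S$. By packing, at most $\min(|S|,C_mr^{1-d})$ other components occur. Choose $a\in(0,\nu)$ with $(d-1)(1-a)<\gamma$. Bounding this minimum by $|S|^a(C_mr^{1-d})^{1-a}$ and integrating gives $r_m(j)=O(j^a)$. □

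*Proof of Lemma 1*

Property (A1) follows from the triangle inequality for $|x-y|^\gamma$ and, for the MST, from the bounded degree of Euclidean minimal spanning trees. For (A2), each nearest neighbor distance is at most the length of an incident MST edge. Also, a tour is at least as long as the MST, and a Steiner tree is at least half as long. It remains to prove (A3). Primes on $D_c$ refer to $\xi'$.

*The fence.* The base of each column $c$ is within $C(1+D_c)$ of a point of $\Gamma(\xi)$, namely the column's own fence point if it has one. Join the points so assigned to touching bases. This connects $\Gamma(\xi)$ with weight at most $C\sum_c(1+D_c)$.

*Crossing edges.* In an optimal tree or tour on $S$, consider the edges $e=uv$ with $u\in q$ and $v\notin q$. Assign each to a column whose base contains its exit point $z_e$. We claim that column $c$ receives at most $C(1+M_c)$ edges. Bounded degree accounts for those with $|u-z_e|\le100\sqrt d$.

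Write any other edge as $u=z_e+sa$, $v=z_e-ta$, with $|a|=1$, $s>100\sqrt d$ and $t\ge0$. If two such edges in the same column have $|a-a'|\le1/10$, then
$$|u-u'|\le\max(s,s')-89\sqrt d,\qquad |v-v'|\le\max(t,t')+\sqrt d .$$
Both distances are less than $\max(|e|,|e'|)$. In a tree, one of $uu'$ and $vv'$ could replace the longer edge, which is impossible. The sum of the two distances is less than $|e|+|e'|$. In a tour, if $e$ and $e'$ were traversed in the same direction, replacing them by $uu'$ and $vv'$ would give a shorter tour. Covering the unit sphere by finitely many sets of diameter $1/10$ proves the claim.

*Spanning trees.* Delete the crossing edges, and take a piece inside $q$ as the root. Assign to every other piece its crossing edge toward the root. From that edge's endpoint in the piece, join the piece to $\Gamma(\xi)$ if it is inside $q$, and to $\Gamma(\xi')$ otherwise. Since $\gamma\le1$, this costs at most $|e|^\gamma+C(1+D_c+D_c')$. Join the root piece to $\Gamma(\xi)$, and a minimal tree on $T$ to $\Gamma(\xi')$, at cost $O(\ell^\gamma)$.

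After connecting each fence, we have connected graphs on $U$ and $S'$. Their total weight exceeds $L(S)+L(T)$ by at most
$$C\sum_c(1+M_c)(1+D_c+D'_c)\le B(\xi)+B(\xi'),$$
provided $C_0$ is large.

*Tours.* Cut the crossing edges at the points $z_e$, whose number is even. There is a closed walk through these points and $\Gamma(\xi')$ of length at most $C\sum_c(1+M_c+D_c')$. Add it to the outside pieces, along with a second copy of every other arc between consecutive $z_e$. Attach a tour of $T$ by a doubled edge of length $O(\ell)$. The resulting graph is connected and Eulerian, so it can be shortcut to a tour of $S'$.

Treat the inside pieces and $\Gamma(\xi)$ in the same way. If there are no crossing edges, attach the original tour by a doubled edge. The extra length is again at most $B(\xi)+B(\xi')$.

*Planar Steiner trees.* Cut the tree along $\partial q$ and add a copy of $\partial q$ to each side. Join the fence points and a Steiner tree of $T$ to the appropriate copy by segments. Do the same for the inside part if it does not reach $\partial q$. The extra length is at most $C\sum_c(1+D_c+D_c')$. □

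*Proof of Lemma 8*

Take $h=r^2$, with $r$ chosen below. Put $Z_q=Z-E[Z\mid\text{exterior of }q]$, so that $\|Z_q\|_4\le A\ell$. Let $e_j=|\Omega|^{-1}\sum_qEZ_q^2$, the sum being over squares of side $2^j$.

Expand $Z$ in its Hoeffding decomposition over the squares of side $2^{J-h}$. In $|\Omega|e_j$, the squared norm of each component is counted once for every square of side $2^j$ that its index set meets. Hence
$$\operatorname{Var}Z/|\Omega|\le e_J\le\dots\le e_{J-h}\le A^2.$$
So some $j\in[J-h+r,J]$ has $e_{j-r}-e_j\le A^2/r$.

For $q$ of side $\ell=2^j$ and each of its $4^r$ subsquares $c$ of side $2^{j-r}$, let $u_c$ be the conditional expectation of $Z_c$ given $c$ and the exterior of $q$. Put $T_q=\sum_cu_c$. The remainder $Z_q-T_q$ consists of the components that meet at least two of these subsquares. Therefore
$$\sum_qE(Z_q-T_q)^2\le|\Omega|(e_{j-r}-e_j)\le|\Omega|A^2/r .$$
Chebyshev's inequality gives $\operatorname{avg}_q\Pr(|T_q-T_q^q|>3A\ell)\le\eta+2/r$.

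Given the exterior of $q$, the $u_c$ are independent and centered. Let $v_q$ be the conditional variance of their sum. We have $\sum_cE|u_c|^3\le A^3\ell^32^{-r}$. For $s>0$, put $p=\Pr(|N(0,2s)|>3A)>0$. The Berry–Esseen inequality, applied conditionally to $T_q-T_q^q$, yields
$$p\,\operatorname{avg}_q\Pr(v_q>s\ell^2)\le\eta+2/r+CA^3s^{-3/2}2^{-r}.$$
Since $v_q\le E[Z_q^2\mid\text{exterior of }q]$, we have $Ev_q^2\le(A\ell)^4$. Consequently
$$e_j\le A^2/r+s+A^2\big(\operatorname{avg}_q\Pr(v_q>s\ell^2)\big)^{1/2}.$$
Choose $s=\omega/2$, and then $r$ large and $\eta$ small. □
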